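# Exact Error Distributions Beyond the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients can compress their data to a fixed number of bits so that a server recovers their mean with exactly Gaussian error. This paper determines which other aggregates can be recovered in this way. A function of the clients' data admits a fixed-length mechanism with some exact error distribution if and only if its nuclear norm $\nu$ is finite. In that case every Gaussian error $\mathcal N(0,\sigma^2)$ is achievable with $\mathcal O(1+n\nu^2/\sigma^2)$ bits from each of the $n$ clients, whatever the dimension of the data. This order is optimal in the worst case, and the server needs only the sum of the messages. Laplace error behaves very differently. For the correlation of two $d$-bit vectors at a fixed noise level, it takes $d-\mathcal O(\log d)$ bits where Gaussian error takes $\mathcal O(1)$. Even for the mean, the Laplace mechanism takes $(1+o(1))\log n$ bits per client, against $\frac12\log n+\mathcal O(1)$ for Gaussian error of equal variance.

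## 1 INTRODUCTION

Hegazy, Leluc, Li and Dieuleveut (2024) showed that the compression error on a federated mean can be made exactly Gaussian, so that it doubles as privacy noise. Their constructions rely on the clients' errors adding up.

A server often wants a nonlinear statistic, such as the similarity of two gradients or the correlation of features stored at different sites. If the inputs are perturbed separately, the error on such a statistic generally depends on the data. Nor can a client simulate the noise alone, since no client knows the value to be perturbed. We therefore ask: *(i) Which aggregation rules can be computed from fixed-length messages with an exact error distribution? (ii) How does the cost depend on that distribution?*

**Related work.** Exact noise is available for one sender, or for a sum, through layered quantizers (Wilson, 2000; Hegazy and Li, 2022; Hegazy et al., 2024) and channel simulation (Liu et al., 2024; Rowan et al., 2026).

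For nonlinear rules, the closest work is in communication complexity. Inner products can be *approximated* with a dimension-free number of bits (Kremer et al., 1999). Factorization norms give lower bounds (Linial and Shraibman, 2009) and approximate simulations of bipartite distributions (Shi and Zhu, 2008; Degorre et al., 2011). Regev and Toner (2009) use power series to reproduce exactly the correlation of two output bits.

Reproducing a whole distribution is harder. Bernoulli factories achieve exactness by reading an unbounded number of coins (Keane and O'Brien, 1994; Nacu and Peres, 2005). Exact simulation at bounded length can be impossible even when approximation is easy; see Castellano et al. (2026), who strengthen a result of de Gois, Santos and Vieira. We know of no earlier dimension-free, fixed-length mechanism with exact Gaussian error, even for the inner product.

**Contributions.**

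1. We construct an exact Gaussian mechanism for every rule of finite nuclear norm. No other rule admits a fixed-length mechanism with any exact error distribution (Theorems 1 and 2).
2. We prove that its cost is optimal in the worst case. Compared with a variance guarantee, exactness can cost a factor $n$, and for two clients it can cost exponentially more bits (Theorem 3, Corollary 2).
3. We separate Laplace from Gaussian error, for correlations and for the mean, and give noise distributions with pure differential privacy that can be compressed (Section 4).

**Notation.** We write $\log$ for the base-2 logarithm, $\varphi$ for the standard normal density, and $\widehat Q(\xi)=\int e^{\mathrm i\xi y}Q(\mathrm dy)$. Proofs are in the appendix. Constants have not been optimized.

## 2 BACKGROUND, MOTIVATION

**Quantized aggregation.** Client $i\in[n]$ holds $x_i$ in an arbitrary set $\mathcal X_i$. A *rule* is a function $f:\prod_i\mathcal X_i\to\mathbb R$. The following extends the additive independent noise quantization (AINQ) property of Hegazy et al. (2024) from the mean to any rule.

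**Definition 1.** (AINQ mechanism for a rule) In a $b$-bit mechanism, all parties share a random variable $T$. Client $i$ sends $M_i=\mathscr E_i(x_i,T)\in\{0,1\}^b$, and the server outputs $Y=\mathscr D(M_1,\dots,M_n,T)$. These maps are measurable in $T$. The mechanism is AINQ for $(f,Q)$ if
$$Y-f(x)\sim Q\qquad\text{for every }x .$$
Let $B(f,Q)$ be the least such $b$, or $\infty$ if there is none.

Pairwise seeds and private randomness can be included in $T$.

**Definition 2.** (Nuclear norm) For $g:\prod_i\mathcal X_i\to\mathbb C$, let $\nu(g)$ be the infimum of $\mathbb E|\gamma|$ over all representations
$$g(x)=\mathbb E\Big[\gamma\prod_i a_i(x_i)\Big],$$
where $\gamma\in\mathbb C$ and the functions $a_i:\mathcal X_i\to\{\pm1\}$ are jointly random.

This norm dominates $\sup|g|$. It is countably subadditive (mix representations) and submultiplicative (multiply independent ones). By randomized rounding, the $a_i$ may equally take values in $[-1,1]$.

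**Definition 3.** (Coins) A $(\rho,w)$-*representation* of $f$, with $\rho>0$, consists of a random set $I$ of $w$ clients and random sign functions such that
$$f(x)=\rho\,\mathbb E\prod_{i\in I}a_i(x_i).$$
Each independent draw gives a *coin* $\zeta=\prod_{i\in I}a_i(x_i)$ with mean $\theta=f(x)/\rho$. We set $a_i=1$ for $i\notin I$.

Every rule has a $(\rho,n)$-representation for each positive $\rho\ge\nu(f)$. For $\rho>\nu(f)$, take $\gamma$ real, reweight by $|\gamma|$, and absorb its sign into $a_1$. Then multiply $a_1$ by an independent sign of mean $\mathbb E|\gamma|/\rho$. The case of equality follows from compactness of the set of laws on a product of copies of $\{\pm1\}$.

**Application 1: Gradient similarity.** By Krivine's (1979) proof of Grothendieck's inequality, $\langle x_1,x_2\rangle$ has a $(1.79,2)$-representation on the unit ball of any real Hilbert space. Sampling a pair of clients shows that the same holds for the average pairwise cosine similarity of $n$ gradients.

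**Application 2: Vertically partitioned data.** Let client $i$ hold one binary feature $x_i\in\{\pm1\}^d$ of $d$ records. The joint moment
$$H_{n,d}(x)=\frac1d\sum_{j=1}^d\prod_{i=1}^n x_i(j)$$
has a $(1,n)$-representation, obtained by sampling a record. For $n=2$ it is the correlation of the two features.

## 3 GAUSSIAN MECHANISMS FOR GENERAL RULES

### 3.1 Construction

Fix a $(\rho,w)$-representation and put $\tau=\rho/\sigma$. The server will build a random probability density whose expectation is $u\mapsto\varphi(u-\tau\theta)$, sample $U$ from it, and output $Y=\sigma U$. Expand
$$\varphi(u-\tau z)=\sum_{m\ge0}c_m(u)z^m .$$

**Step 1.** A fixed number of coins can estimate only polynomials in $\theta$ without bias. However, the *product* of any number of coins costs one bit per client, since each client can multiply its own signs. We use this bit for the remainder of the series, in the manner of randomized truncation (Rhee and Glynn, 2015).

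Draw coins $\zeta_1,\dots,\zeta_k$ and an integer $J\ge1$ with $\mathbb P(J=j)=2^{-j}$. Let $\chi$ be the product of $k+J$ further coins. Let $e_m(\zeta)$ be the average of $\prod_{j\in S}\zeta_j$ over the $m$-subsets $S$ of $[k]$. Define
$$G_k(u)=\sum_{m=0}^k c_m(u)\,e_m(\zeta)+2^J c_{k+J}(u)\,\chi .\tag{1}$$

**Lemma 1.** (Positivity) We have $\mathbb E\,G_k(u)=\varphi(u-\tau\theta)$. Every realization satisfies $\int G_k=1$ and $|G_k(u)|\le2\varphi(u)e^{4\tau|u|+8\tau^2}$. If $k\ge4\tau|u|+7\tau^2+1$, it also satisfies
$$\tfrac12\varphi(u)e^{-k/4}\le G_k(u)\le2\varphi(u)e^{k/4}.$$

**Step 2.** The lemma gives positivity only on a bounded interval, so the tails need more coins than the clients can send. We let the shared randomness guess those coins, and the clients only confirm the guess. Guessing transcripts is a familiar device in lower bounds (Degorre et al., 2011). It works here because Gaussian tails decay faster than the chance of a correct guess.

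Set
$$r=42w\tau+5\sqrt w,\qquad k=\lceil4\tau r+7\tau^2\rceil+1,\qquad k_\ell=(\ell+1)k .$$
Let $\Lambda_0=[-r,r]$, and let $\Lambda_\ell=\{u:\ell r<|u|\le(\ell+1)r\}$ for $\ell\ge1$.

**Definition 4.** (Coin Gaussian mechanism) The shared randomness contains:

- the draws that define $G_k$;
- a level $L\ge1$ with $\mathbb P(L=\ell)=2^{-\ell}$;
- fresh draws defining a second estimator $G'_{k_L}$ of the form (1), with product coin $\chi'$;
- independent uniform guesses for the $wk_L$ signs that make up the first $k_L$ coins of $G'_{k_L}$.

Each client sends its $k$ signs for $G_k$, its factors of $\chi$ and $\chi'$, and one bit saying whether all guesses about its own signs are right. Let $\mathcal A$ be the event that every client confirms. The server forms
$$G=G_k\mathbf 1_{\Lambda_0}+\mathbf 1_{\mathcal A}\,2^{L+wk_L}\,G'_{k_L}\mathbf 1_{\Lambda_L},\qquad G^\star=G+\frac{1-\int G}{2}\,\mathbf 1_{[-1,1]} .$$
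It samples $U\sim G^\star$ and outputs $\sigma U$.

### 3.2 Theoretical Analysis

**Theorem 1.** (Complexity) In Definition 4, $G^\star$ is always a probability density, and the mechanism is AINQ for $(f,\mathcal N(0,\sigma^2))$. Consequently,
$$B\big(f,\mathcal N(0,\sigma^2)\big)\le 200\,w\rho^2/\sigma^2+9 .$$
The server uses the messages only through $\sum_iM_i\in\mathbb Z^b$.

The mechanism is thus compatible with secure aggregation, although its decoder is nonlinear. For Application 1, its cost depends on neither the dimension nor $n$.

**Theorem 2.** (Characterization) For any rule $f$, the following are equivalent:

- (a) $B(f,Q)<\infty$ for some distribution $Q$ on $\mathbb R$;
- (b) $\nu(f)<\infty$;
- (c) $B(f,\mathcal N(0,\sigma^2))<\infty$ for every $\sigma>0$.

No moment condition is imposed in (a). The criterion excludes some rules that are easy to approximate.

**Example 1.** (Clipped similarity) On the unit sphere of $\ell^2$, the rule $\max(\langle x_1,x_2\rangle,0)$ can be estimated with mean squared error $\sigma^2$ from $\mathcal O(1+\sigma^{-2})$ coins for the inner product. Its nuclear norm is infinite, so it has no fixed-length AINQ mechanism.

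For smooth rules on scalars, Theorem 1 can be applied after a coarse quantization. The cost then matches that of the mean up to an additive constant.

**Corollary 1.** (Smooth rules) Let $f\in C^{n+1}(\mathbb R^n)$ be nonconstant on $[0,1]^n$. For inputs in $[0,1]$ and $\sigma\le1$,
$$B\big(f,\mathcal N(0,\sigma^2)\big)=\log(1/\sigma)+\mathcal O_f(1).$$

### 3.3 Lower Bounds

Averaging $\lceil\rho^2/\sigma^2\rceil$ coins already gives an unbiased estimate with variance at most $\sigma^2$. The extra factor $w$ in Theorem 1 comes from the tails, and it is necessary.

**Theorem 3.** (Lower bound) For $n\ge2$,
$$\liminf_{d\to\infty}B\big(H_{n,d},\mathcal N(0,\sigma^2)\big)\ge\frac{n\log e}{8\sigma^2}.$$
Hence, for $2\le w\le n$, the worst-case cost over rules with a $(\rho,w)$-representation is $\Theta(1+w\rho^2/\sigma^2)$.

A second obstruction comes from the high frequencies of the noise. Give each of two clients $d$ blocks in $\{\pm1\}\times\{0,1\}^t$, written $(s_j,a_j)$ and $(s'_j,a'_j)$. Define
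$$F_{t,d}=\frac1d\sum_{j=1}^d s_js'_j(-1)^{\langle a_j,a'_j\rangle},$$
so that $F_{0,d}=H_{2,d}$.

**Proposition 1.** (Fourier bound) For every $Q$ and $\xi$,
$$B(F_{t,d},Q)\ge2d\log\Big(\big|\cos\tfrac\xi d\big|+2^{t/2}\big|\sin\tfrac\xi d\big|\Big)+2\log|\widehat Q(\xi)| .$$

**Corollary 2.** (Price of exactness) If a two-client rule has an unbiased $b$-bit mechanism with $|Y|\le1$, then $B(f,\mathcal N(0,\sigma^2))=\mathcal O(1+2^b/\sigma^2)$. This is tight: $F_{t,d}$ has such a mechanism with $b=t+1$, and
$$\liminf_{d\to\infty}B\big(F_{t,d},\mathcal N(0,\sigma^2)\big)\ge2^t\sigma^{-2}\log e .$$

## 4 COMPRESSION FOR PURE DIFFERENTIAL PRIVACY

Suppose a trusted server releases only $Y$. If the log-density of $Q$ is $(1/\beta)$-Lipschitz and $f$ has sensitivity $\Delta$, the release is $(\Delta/\beta)$-differentially private. The usual choice is $\mathrm{Laplace}(\beta)$, with density proportional to $e^{-|y|/\beta}$.

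### 4.1 Nonlinear rules

**Corollary 3.** (Laplace error is incompressible) We have
$$d-2\log(1+\beta^2d^2)\le B\big(H_{2,d},\mathrm{Laplace}(\beta)\big)\le d .$$
More generally, $\sup_dB(H_{2,d},Q)<\infty$ implies $|\widehat Q(\xi)|=\mathcal O(e^{-|\xi|})$. In particular, $Q$ must have a density analytic in the strip $|\operatorname{Im}z|<1$.

Conversely, any wider strip suffices under a growth condition.

**Theorem 4.** (Analytic noise) Let $R>1$. Suppose the density $q$ of $Q$ is holomorphic near the strip $|\operatorname{Im}z|\le R$, and that $|q(y+z)|\le Cq(y)$ for all real $y$ and $|z|\le R$. Then there is $b_0=b_0(C,R)$ such that $B(f,Q)\le b_0$ for every $n$ and every rule with $\nu(f)\le1$.

These conditions do not classify all noise distributions, but they settle two natural ones. Both have the same privacy guarantee as $\mathrm{Laplace}(\beta)$.

**Corollary 4.** Consider all rules with $\nu(f)\le1$. For logistic noise of scale $\beta$, their cost is uniformly bounded if and only if $\beta>1/\pi$. For the noise $\mathrm{Laplace}(\beta)*\mathcal N(0,\eta^2)$, it is uniformly bounded for each $\beta,\eta>0$.

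### 4.2 The mean

For the mean of $n$ numbers in $[0,1]$, the $\varepsilon$-private Laplace mechanism has scale $1/(n\varepsilon)$. For fixed $\varepsilon$, Gaussian error of the same variance is achievable with $\frac12\log n+\mathcal O(1)$ bits per client (Hegazy et al., 2024, Proposition 2). Laplace error takes twice as many, to leading order.

**Theorem 5.** (Laplace mechanism) For fixed $\varepsilon>0$, as $n\to\infty$,
$$\log n-\log\log n-\mathcal O(1)\le B\big(\text{mean},\mathrm{Laplace}(\tfrac1{n\varepsilon})\big)\le\log n+\mathcal O(1).$$

The fixed length matters in this section. Laplace noise is a scale mixture of Gaussians, so a variable-length code can spend more bits on the rare small scales.

| Rule | Mean squared error $\le\sigma^2$ | Exact Gaussian | Exact Laplace |
|---|---|---|---|
| $H_{2,d}$ | $\mathcal O(\sigma^{-2})$ | $\Theta(\sigma^{-2})$ | $d-\mathcal O(\log d)$ |
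| $H_{n,d}$ | $\mathcal O(\sigma^{-2})$ | $\Theta(n\sigma^{-2})$ | $d-\mathcal O(\log d)$ |
| $F_{t,d}$ | $\mathcal O((t+1)\sigma^{-2})$ | $\Theta(2^t\sigma^{-2})$ | $\ge d-\mathcal O(\log d)$ |
| Clipped similarity | $\mathcal O(\sigma^{-2})$ | $\infty$ | $\infty$ |

*Table 1: Bits per client at a fixed noise variance $\sigma^2\le1$, for $n\ge2$ and large $d$.*

## Appendix: Proofs of technical results

### A.1 Proof of Lemma 1

We use the Grace–Walsh–Szegő theorem (Rahman and Schmeisser, 2002, §3.4) in the following form. *If $\Phi$ is a symmetric polynomial that is affine in each variable, and $z_1,\dots,z_k$ lie in a closed disc, then $\Phi(z_1,\dots,z_k)=\Phi(z,\dots,z)$ for some $z$ in that disc.*

We have $\varphi(u-\tau z)=\varphi(u)e^{\tau uz-\tau^2z^2/2}$. Cauchy's estimate on $|z|=4$ therefore gives
$$|c_m(u)|\le4^{-m}\Gamma,\qquad\Gamma=\varphi(u)e^{4\tau|u|+8\tau^2}.$$
Hence $|G_k|\le2\Gamma$. The expectation follows from $\mathbb E\,e_m(\zeta)=\theta^m$ and $\mathbb E[\chi\mid J]=\theta^{k+J}$. Since $c_m=(-\tau)^m\varphi^{(m)}/m!$ integrates to zero for $m\ge1$, we have $\int G_k=1$.

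Now let $k\ge4\tau|u|+7\tau^2+1$, and put $A=\tau|u|+\tau^2/2\le k/4$. Because $4\ln4>5$ and $7\ln4>8.5$,
$$4^{-k}\Gamma\le\tfrac14\varphi(u)e^{-A}.$$
Let $\Phi=\sum_{m\le k}c_m(u)e_m$. For $|z|\le1$, the modulus of $\varphi(u-\tau z)$ lies between $\varphi(u)e^{-A}$ and $\varphi(u)e^{A}$. The value $\Phi(z,\dots,z)$ differs from $\varphi(u-\tau z)$ by at most $4^{-k}\Gamma/3$. By the cited theorem,
$$\tfrac{11}{12}\varphi(u)e^{-A}\le|\Phi|\le\tfrac{13}{12}\varphi(u)e^{A}\qquad\text{on }[-1,1]^k .$$
On this cube $\Phi$ is real and continuous, and $\Phi(0)=\varphi(u)>0$. It is therefore positive throughout. The last term of (1) has modulus at most $4^{-k}\Gamma/2\le\frac18\varphi(u)e^{-A}$, which gives both bounds. ∎

### A.2 Proof of Theorem 1

**Parameters.** Using $20\sqrt w\,\tau\le25w\tau^2+4$, we have
$$2\le k\le4\tau r+7\tau^2+2\le200w\tau^2+6 .$$
Moreover $r^2-40w\tau r=r(2w\tau+5\sqrt w)\ge70w\tau^2+20w$, so
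$$r^2\ge10wk.\tag{2}$$

**Expectation.** On $\Lambda_\ell$ we have $k_\ell\ge4\tau|u|+7\tau^2+1$, so $G\ge0$ by Lemma 1. Given everything except the guesses, $\mathcal A$ has probability $2^{-wk_L}$. Hence $\mathbb E\,G(u)=\varphi(u-\tau\theta)$ for every $u$. By Tonelli's theorem $\mathbb E\int G=1$, so $G^\star$ has the same expectation as $G$. By construction $\int G^\star=1$.

**Positivity.** We use $\int_{|u|>t}\varphi\le e^{-t^2/2}$ for $t\ge0$. Lemma 1, completion of the square and (2) give
$$\int_{\Lambda_0}G_k-1\le\int_{|u|>r}|G_k|\le2e^{16\tau^2-(r-4\tau)^2/2}=2e^{8\tau^2+4\tau r-r^2/2}\le2e^{-3k}.$$
Since $k_L\le2Lk$ and $L+1\le Lwk$, the second term of $G$ has integral at most
$$2^{L+1+wk_L}\,e^{k_L/4}\,e^{-L^2r^2/2}\le\exp\big((3\ln2+\tfrac12)Lwk-5L^2wk\big)\le e^{-2k}.$$
Thus $(\int G-1)/2\le e^{-2k}$. On $[-1,1]$, we have $G\ge\frac12\varphi(1)e^{-k/4}>e^{-2k}$ because $k\ge2$. So $G^\star\ge0$, and $U$ has density $\varphi(u-\tau\theta)$.

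**Messages.** Each client sends $k+3$ bits. Encoding signs as bits, the server reads $\zeta_1,\dots,\zeta_k,\chi,\chi'$ from the parities of coordinate sums. The event $\mathcal A$ holds exactly when the confirmation bits sum to $n$. In that case the guesses supply the other coins needed for $G'_{k_L}$. ∎

### A.3 Proof of Theorem 2 and Example 1

Theorem 1 gives (b)⇒(c), and (c)⇒(a) is trivial. Assume (a). For bounded $\psi$,
$$\mathbb E\,\psi(Y)=\mathbb E\sum_{m}\psi(\mathscr D(m,T))\prod_i\mathbf 1\{\mathscr E_i(x_i,T)=m_i\},$$
where $m$ runs over the finitely many message tuples. Taking $\psi(y)=e^{\mathrm i\xi y}-1$ gives
$$\nu\big(\widehat Q(\xi)e^{\mathrm i\xi f}-1\big)\le\mathbb E\sum_m\big|e^{\mathrm i\xi\mathscr D(m,T)}-1\big| .$$
By dominated convergence, the right side tends to $0$ as $\xi\to0$. Since $\widehat Q(\xi)\to1$, there is $\xi_0>0$ with $\nu(e^{\mathrm i\xi f}-1)\le\frac12$ for all $\xi\in[0,\xi_0]$.

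We finish with the classical argument that a norm-continuous group has a bounded generator. For each $x$, we have $|e^{\mathrm i\xi f(x)}-1|\le\frac12$ throughout $[0,\xi_0]$, so $|\xi_0f(x)|<\pi$. Therefore, pointwise,
$$\mathrm i\xi_0f=\sum_{j\ge1}\frac{(-1)^{j+1}}j\big(e^{\mathrm i\xi_0f}-1\big)^j .$$
This yields $\nu(f)\le(\ln2)/\xi_0$. ∎

For Example 1, write $\psi(s)=\max(s,0)$ and suppose the rule has finite norm $\nu$. Its restriction to normalized sign vectors is $g=\psi(H_{2,d})$. Expand
$$g=\sum_{S\subseteq[d]}g_S\prod_{j\in S}x_1(j)x_2(j).$$
For sign functions on the cube, Cauchy–Schwarz and Parseval give $\sum_S|\hat a_1(S)\hat a_2(S)|\le1$. Hence $\sum_S|g_S|\le\nu$, and the polynomials $P_d(z)=\sum_Sg_Sz^{|S|}$ are uniformly bounded on the unit disc.

For real $\theta\in(-1,1)$, $P_d(\theta)$ is the expectation of $\psi$ at the average of $d$ independent signs of mean $\theta$. So $P_d(\theta)\to\psi(\theta)$. Montel's theorem then makes $\psi$ analytic on $(-1,1)$, a contradiction. ∎

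### A.4 Proof of Corollary 1

Let $N=\lceil1/\sigma\rceil$, and write $x_i=(j_i+z_i)/N$ with $j_i\in\{0,\dots,N-1\}$ and $z_i\in[0,1]$. Client $i$ first sends $j_i$. Put
$$F(z,j)=f((j+z)/N)-f(j/N).$$
Multiply $F(\cdot,j)$ by a fixed smooth cutoff that equals $1$ on $[0,1]^n$ and is supported in $(-1,2)^n$. All derivatives of the product of orders $0$ to $n+1$ are $\mathcal O_f(1/N)$. Its Fourier coefficient at $p\in\mathbb Z^n$ is therefore $\mathcal O_f(N^{-1}(1+|p|)^{-n-1})$, uniformly in $j$.

Regard $F$ as a rule with the $n+1$ inputs $z_1,\dots,z_n,j$. Each Fourier term is a product of functions of one input, and such a function has norm at most twice its maximum modulus. Hence $\nu(F)=\mathcal O_f(\sigma)$. Apply Theorem 1 to $F$, with the server playing the last client, and add $f(j/N)$. This takes $\mathcal O_f(1)$ further bits.

Conversely, on some axis-parallel segment $f$ covers an interval of length $\ell>0$. Choose $\lceil\ell/(3\sigma)\rceil$ inputs on this segment whose values are $3\sigma$ apart. For fixed $T$ they produce at most $2^b$ outputs, each within $\sigma$ of at most one value. Taking expectations gives $2^b\ge0.68\,\ell/(3\sigma)$. ∎

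### A.5 Proof of Theorem 3

Take $X$ uniform, and put $\theta=H_{n,d}(X)$ and $W=(T,M_1,\dots,M_n)$. Given $W$, the input is uniform on a product set. Its relative size $\mu$ satisfies $\mathbb E[1/\mu]\le2^{nb}$.

Let $m_{ij}=\mathbb E[X_i(j)\mid W]$. Subadditivity of entropy and Pinsker's inequality give the standard bound $\sum_{i,j}m_{ij}^2\le2\ln(1/\mu)$. By conditional independence, the AM–GM inequality and $n\ge2$,
$$\mathbb E[d\theta\mid W]=\sum_j\prod_im_{ij}\le\frac1n\sum_{i,j}|m_{ij}|^n\le\frac2n\ln\frac1\mu .$$
The weight $V=e^{\lambda Y}/\mathbb E\,e^{\lambda Y}$ is a function of $W$. The Gibbs variational inequality gives
$$\frac n2\,\mathbb E[Vd\theta]\le\mathbb E\Big[V\ln\frac1\mu\Big]\le\mathbb E[V\ln V]+nb\ln2 .$$
By the AINQ property, $Y-\theta\sim\mathcal N(0,\sigma^2)$ is independent of $X$. Also, $\theta$ is an average of $d$ independent fair signs. Hence, as $d\to\infty$,
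$$\mathbb E[Vd\theta]=d\tanh\frac\lambda d\to\lambda,$$
$$\mathbb E[V\ln V]=\frac{\lambda^2\sigma^2}2+\lambda\tanh\frac\lambda d-d\ln\cosh\frac\lambda d\to\frac{\lambda^2\sigma^2}2 .$$
Taking $\lambda=n/(2\sigma^2)$ gives $nb\ln2\ge n^2/(8\sigma^2)-o(1)$.

The last assertion follows from Theorem 1 and this bound for $\rho H_{w,d}$, since a nonconstant rule needs at least one bit. ∎

### A.6 Proof of Proposition 1 and Corollaries 2 and 3

We apply the standard trace-norm method to $e^{\mathrm i\xi Y}$. Let $N$ be the number of inputs of each client. For fixed $T$, the $N\times N$ matrix $(e^{\mathrm i\xi Y})$ has at most $2^b$ distinct rows and Frobenius norm $N$. Its trace norm is thus at most $2^{b/2}N$. Averaging over $T$ gives
$$|\widehat Q(\xi)|\,\big\|(e^{\mathrm i\xi F_{t,d}})\big\|_{\rm tr}\le2^{b/2}N .$$
The matrix on the left is the $d$-th tensor power of $\cos(\xi/d)\mathbf 1\mathbf 1^\top+\mathrm i\sin(\xi/d)K$, where $K=(ss'(-1)^{\langle a,a'\rangle})$.

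The matrix $K$ has order $2^{t+1}$ and zero row and column sums. It has $2^t$ nonzero singular values, all equal to $2^{1+t/2}$. Each tensor factor therefore has trace norm
$$2^{t+1}\big(|\cos(\xi/d)|+2^{t/2}|\sin(\xi/d)|\big).$$
This proves Proposition 1. Letting $d\to\infty$ gives
$$\liminf_dB(F_{t,d},Q)\ge2^{1+t/2}|\xi|\log e+2\log|\widehat Q(\xi)| .\tag{3}$$

**Corollary 2.** Sending one shared random block gives an unbiased $\pm1$ estimate of $F_{t,d}$. The lower bound is (3) at $\xi=2^{t/2}/\sigma^2$. For the upper bound, write
$$f(x)=\mathbb E\sum_{m\in\{0,1\}^b}\mathbf 1\{\mathscr E_1(x_1,T)=m\}\,\mathscr D(m,\mathscr E_2(x_2,T),T),$$
where we may assume $|\mathscr D|\le1$. This is an inner product of vectors with norms at most $1$ and $2^{b/2}$. So $f$ has a $(1.79\cdot2^{b/2},2)$-representation, and Theorem 1 applies.

**Corollary 3.** Use Proposition 1 with $t=0$, $\xi=\pi d/4$ and $\widehat Q(\xi)=1/(1+\beta^2\xi^2)$. For the upper bound, the clients send their inputs. The decay of $\widehat Q$ follows from (3), and analyticity follows by Fourier inversion. ∎

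### A.7 Proof of Theorem 4 and Corollary 4

Use a $(1,n)$-representation and expand $q(y-z)=\sum_mc_m(y)z^m$. Cauchy's estimate gives $|c_m|\le CR^{-m}q$. All derivatives of $q$ are thus integrable, and $\int c_m=0$ for $m\ge1$.

Define $G_k$ as in (1), but with $\mathbb P(J=j)=(R-1)R^{-j}$ and with $R^J/(R-1)$ in place of $2^J$. Then $\int G_k=1$ and $\mathbb E\,G_k(y)=q(y-f(x))$.

Let $\bar\zeta$ be the average of the $k$ coins. Comparing sampling with and without replacement gives $|e_m(\zeta)-\bar\zeta^m|\le m^2/k$. Hence
$$|G_k(y)-q(y-\bar\zeta)|\le Cq(y)\Big(\frac1k\sum_mm^2R^{-m}+\frac{2R^{-k}}{R-1}\Big).$$
The hypothesis also gives $q(y-\bar\zeta)\ge q(y)/C$. So $G_k\ge0$ everywhere once $k\ge k_0(C,R)$. The server samples from $G_k$, and each client sends $k+1$ bits. ∎

The logistic density is $q(y)=1/(4\beta\cosh^2(y/2\beta))$. Using $|\cosh(a+\mathrm ib)|\ge|\cos b|\cosh a$, it satisfies the hypothesis for $1<R<\pi\beta$, with $C=e^{R/\beta}/\cos^2(R/2\beta)$. If $\pi\beta\le1$, then $\widehat Q(\xi)=\pi\beta\xi/\sinh(\pi\beta\xi)$ violates the condition in Corollary 3.

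For $\mathrm{Laplace}(\beta)*\mathcal N(0,\eta^2)$, the density is entire. For $|z|\le R$ it satisfies
$$|q(y+z)|\le e^{R^2/2\eta^2}q(y+\operatorname{Re}z)\le e^{R^2/2\eta^2+R/\beta}q(y).\qquad∎$$

### A.8 Proof of Theorem 5

Rescale so that the target is $S=\sum_ix_i$ and the noise density is $q(u)=\frac\varepsilon2e^{-\varepsilon|u|}$. Implied constants depend only on $\varepsilon$.

**Lower bound.** The idea is that some transcript must locate the inputs both on the line and modulo $1/n$.

Let the $X_i$ be independent and uniform on $\{j/n^2:0\le j<n^2\}$. Given $W=(T,M_1,\dots,M_n)$, they are independent and uniform on cells $C_i$. Set $\xi=2\pi n$ and $p=1/(1+\xi^2/\varepsilon^2)$. Define
$$v_i=\operatorname{Var}(X_i\mid W),\qquad\kappa_i=1-\big|\mathbb E[e^{\mathrm i\xi X_i}\mid W]\big| .$$
We use three estimates.

1. We have $p=|\mathbb E\,e^{\mathrm i\xi(Y-S)}|\le\mathbb E\,e^{-\sum_i\kappa_i}$. So $\sum_i\kappa_i\le\ln(2/p)$ with probability at least $p/2$.
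2. Put $\lambda=\varepsilon/2$, so that $\mathbb E\cosh\lambda(Y-S)=4/3$. Let $X_i'$ be a conditionally independent copy of $X_i$. By AM–GM,
$$\mathbb E[\cosh\lambda(Y-S)\mid W]\ge\prod_i\mathbb E[\cosh\lambda(X_i-X'_i)\mid W]^{1/2}\ge\prod_i(1+\lambda^2v_i)^{1/2}\ge e^{c\sum_iv_i},$$
where $c=\frac12\ln(1+\lambda^2)$. So $\sum_iv_i\le c^{-1}\ln(8/p)$ except with probability at most $p/6$.
3. We have $\mathbb E\prod_i(n^2/|C_i|)\le2^{nb}$. So $\prod_i|C_i|\ge(n^2/2^{b+1})^n$ except with probability at most $2^{-n}$.

For large $n$, some value of $W$ has all three properties. For this value, $\sum_i\kappa_i$ and $\sum_iv_i$ are $\mathcal O(\log n)$.

Write $\kappa_i=\mathbb E[1-\cos(\xi X_i-\alpha_i)\mid W]$ for a suitable phase $\alpha_i$. By Markov's inequality, at least half of the points $x\in C_i$ lie within $2\sqrt{v_i}$ of the conditional mean and also satisfy $1-\cos(\xi x-\alpha_i)\le4\kappa_i$. The first condition allows at most $4n\sqrt{v_i}+2$ periods of length $1/n$. The second allows at most $n\sqrt{2\kappa_i}+1$ grid points per period. Thus
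$$|C_i|\le2\big(4n\sqrt{v_i}+2\big)\big(n\sqrt{2\kappa_i}+1\big).$$
Applying AM–GM and Cauchy–Schwarz to each factor gives $(\prod_i|C_i|)^{1/n}=\mathcal O(n\log n)$. With the third estimate, $2^b=\Omega(n/\log n)$.

**Upper bound.** Subtractive dithering with step $\delta$ produces an error uniform on $(-\delta/2,\delta/2)$, whatever the input. Take $\delta=\eta/\sqrt n$ for a small constant $\eta\le1$. With $\frac12\log n+\mathcal O(1)$ bits per client, the server obtains $S+E$, where $E$ is symmetric, $\mathbb E|E|\le\eta$ and $\mathbb E\,e^{tE}\le e^{t^2\eta^2/24}$.

Do this twice with independent dithers, obtaining $S_1$ and $S_2$. A client's two indices differ by at most one, so the second costs two bits.

Put $\lambda=\mathbb E\,e^{\varepsilon E}$, $F(u)=\mathbb E\,q(u-E)/q(u)$ and $h=1/F-1/\lambda$. The function $F$ is even and at least $e^{-\varepsilon\eta}$. For $u\ge0$ it equals $\mathbb E\,e^{\varepsilon\min(E,\,2u-E)}$. So for $u>0$, both $|\lambda-F(u)|$ and $|F'(u)|/(2\varepsilon)$ are at most
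$$\mathbb E\big[e^{\varepsilon E}\mathbf 1_{E>u}\big]=\mathcal O\big(\mathbb P(E>u)^{1/2}\big).$$
It follows that $\|h\|_2+\|h'\|_2=\mathcal O(\sqrt\eta)$. By Plancherel and Cauchy–Schwarz,
$$h(u)=\int\tilde h(\xi)\cos(\xi u)\,\mathrm d\xi,\qquad\tilde h\text{ real},\quad\|\tilde h\|_1=\mathcal O(\sqrt\eta).$$

Draw a shared $\xi$ with density proportional to $|\tilde h|$, and let $K=\lceil2\sqrt n\rceil$. Using a fresh dither, each client quantizes $\xi x_i$ with step $2\pi/K$ and sends the index modulo $K$. The server learns $\xi S+E'$ modulo $2\pi$, where $E'$ is independent of $\xi$ and
$$\alpha:=\mathbb E\,e^{\mathrm iE'}=\Big(\frac{\sin(\pi/K)}{\pi/K}\Big)^n\ge1-\frac{\pi^2}{24}>\frac12 .$$
Define
$$V(y)=\frac1\lambda+\frac{\|\tilde h\|_1}\alpha\operatorname{sgn}\big(\tilde h(\xi)\big)\cos(\xi y-\xi S-E').$$
Then $\mathbb E\,V(y)=1/F(y-S)$. Choose $\eta$, independently of $n$, so that $|V-1|\le\frac14$.

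Let $Z_j=\int q(y-S_j)V(y)\,\mathrm dy$, which lies in $[\frac34,\frac54]$. The server samples from
$$\frac12\sum_{j=1}^2q(y-S_j)\big(V(y)+1-Z_{3-j}\big).$$
This function is nonnegative and integrates to one. Since $S_1$, $S_2$ and $V$ are independent, $\mathbb E[q(y-S_j)V(y)]=q(y-S)$, and hence $\mathbb E\,Z_j=1$. As $Z_{3-j}$ is independent of $S_j$, the correction terms have mean zero. The output therefore has density $q(y-S)$, and each client sends $\log n+\mathcal O(1)$ bits. ∎
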